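# Microscopic Dirac eigenvalue correlations at weak non-Hermiticity for every β: universality with a power-law rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chiral eigenvalue model for the QCD Dirac operator with chemical potential. The quark determinant enters through its modulus, and the Vandermonde determinant is raised to an arbitrary power $\beta>0$. The real parts are confined by any even polynomial whose equilibrium density is positive at the origin, and the imaginary parts by a Gaussian. At weak non-Hermiticity we prove that all microscopic correlation functions at the origin converge, and that they depend on the polynomial only through this density. The joint law of the lowest $N^{1/25}$ eigenvalues is within $O(N^{-\delta})$ of a universal law in total variation. In the limit, the lowest $m$ eigenvalues decouple from those beyond the $n$-th up to $O((m/n)^\delta)$. The exponent $\delta>0$ depends on the parameters and is not computed.

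---

Random matrices with complex eigenvalues have two kinds of local statistics. At strong non-Hermiticity the spectrum fills a region of the plane, as in Ginibre's ensemble [1]. At weak non-Hermiticity, found by Fyodorov, Khoruzhenko and Sommers [2], the imaginary parts are comparable to the spacing of the real parts. The second regime is relevant to the low-lying Dirac spectrum of QCD. Without chemical potential this spectrum is described by chiral random matrices [3], whose microscopic correlations do not depend on the confining potential [4]. A chemical potential moves the eigenvalues into the plane [5].

Akemann [6] proposed a chiral eigenvalue model for this situation, with Gaussian weight and Dyson index $\beta=2$. He gave its weakly non-Hermitian correlations in terms of Bessel functions and left their universality open. Osborn [7] derived a related weight, containing a $K$-Bessel function, from a two-matrix model. The Laguerre polynomials used in both works are orthogonal for Osborn's weight, which agrees with that of [6] only asymptotically or for special parameters [8]. Ameur and Byun [9] proved the microscopic limit for Osborn's weight, and treated general $\beta$ on the macroscopic scale. Universality of the complex Bessel kernels is conjectured in [10].

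For general $\beta$ the model is a plasma in a strip and has no determinantal structure. On the real line, the limit at the origin was constructed by Ramírez and Rider [11]. Rider and Waters [12] proved its universality for $\beta\ge1$ under a convexity assumption. Uniqueness of bulk states on the line is treated in [13], decay of correlations for Riesz gases on the circle in [14], and a fluid phase of the fully two-dimensional plasma in [15]. In a strip we have neither a tridiagonal model nor a convex energy.

The purpose of this paper is to prove existence and universality of the weak non-Hermiticity limit at the origin for every $\beta>0$, together with power laws for convergence and decorrelation. The finite-$N$ estimates adapt known tools: isotropic averaging [16], the maximum principle [17], loop equations [18], Johansson's interpolation [19] and Coulomb concentration [20]. The new step exchanges the low eigenvalues of two independent spectra at bounded cost. That such a bound should force uniqueness goes back to [21], and the way we iterate it is modelled on coupling for expanding maps [22].

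We first define the model, directly in microscopic units. With $z=x+iy$, let

$$
\mathcal Z_N=\int\prod_{j=1}^N d^2z_j\,\omega(z_j)e^{-Q(z_j)}\prod_{j<k}|z_j^2-z_k^2|^\beta,\qquad Q(z)=\beta NV(x/L)+\lambda_Ny^2. \tag{1}
$$

Here $L=N+O(1)$ and $\lambda_N=\lambda+O(1/N)$ with $\lambda>0$. The potential $V$ is a nonconstant even polynomial with positive leading coefficient. The factor $\omega$ is even and locally integrable, and it is positive and $C^1$ off the imaginary axis. For some real $b$ and some $R_0$ we require

$$
|x\,\partial_x\log\omega|\le C,\qquad \omega(z)\asymp|z|^b\quad(|z|\ge R_0). \tag{2}
$$

The model of [6], with $N(1-\tau^2)=\alpha^2$, is the case $\beta=2$, $V=t^2/4$, $\lambda=2/\alpha^2$, $\omega=|z|^{2a+1}$. Osborn's model has $\omega=|z|^{2\nu+2}K_\nu(\lambda|z|^2/2)e^{\lambda|z|^2/2}$. Mass factors $\prod_f|z^2+m_f^2|$ with real $m_f$ are also allowed.

Let $\mu$ be the probability measure on $\mathbb R$ that minimizes $\iint\log|s-t|^{-1}d\mu\,d\mu+\int V d\mu$, and put $g(z)=\int\log|z-t|\,d\mu(t)$. We use the following facts from [23]. The support of $\mu$ is a finite union of intervals. There is a constant $c_V$ with $V-2g\ge c_V$ on $\mathbb R$, with equality on the support. The density $\psi$ of $\mu$ satisfies

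$$
\pi^2\psi(s)^2=\Big[\int\frac{V'(s)-V'(t)}{s-t}\,d\mu(t)-\frac{V'(s)^2}4\Big]_+ . \tag{3}
$$

In particular $\psi$ is bounded, so $g(x+iy)\le g(x)+C|y|$. We assume that chiral symmetry is broken:

$$
\rho:=2\psi(0)>0,\qquad\text{so that}\qquad 4\int\frac{V'(t)}t\,d\mu(t)=\pi^2\rho^2 . \tag{4}
$$

From each pair $\pm z_j$ we take the member with positive real part, and we order these by their real parts. The word "lowest" refers to this order. The $k$-point function $R^{(N)}_k$ is $N!/(N-k)!$ times the $k$-variable marginal of the probability density in (1).

**Theorem.** *Let $\beta,\lambda>0$, and let $\omega$ and $V$ be as above, with $\rho>0$. There is a law $\mathbb P_\infty$ on infinite sequences of eigenvalues, depending only on $\beta,\lambda,\omega,\rho$, with the following properties. The constants $C$ and $\delta,\delta_k>0$ may depend on all data of the model, but not on $N,m,n$.*

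*(i) The laws of the lowest $\lfloor N^{1/25}\rfloor$ eigenvalues under (1) and under $\mathbb P_\infty$ differ by at most $CN^{-\delta}$ in total variation.*

*(ii) For every $k$, the function $R_k^{(N)}(z_1,\dots,z_k)/\prod_i\omega(z_i)$ converges to a continuous limit determined by $\mathbb P_\infty$. On each compact set the error is uniformly $O(N^{-\delta_k})$.*

*(iii) Under $\mathbb P_\infty$, for $m\le n$, the joint law of the lowest $m$ eigenvalues and of those beyond the $n$-th is within total variation $C(m/n)^\delta$ of the product of its two marginals.*

We begin the proof with estimates at finite $N$. After a dilation we may assume $\rho=1$, and $N$ is always large. We label the $2N$ points $\pm z_j$ by half-integers, so that $x_j$ increases with $j$ and $z_{-j}=-z_j$. Unrestricted sums run over both signs. We write $\langle z\rangle=1+|z|$.

It will be useful to multiply the weight by $e^U$, where $U$ is continuous and even, and

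$$
|U(x+iy)-U(t)|\le C_1\big(\langle y\rangle+|\log\langle x\rangle-\log\langle t\rangle|\big)\qquad(x,y,t\in\mathbb R). \tag{5}
$$

**Lemma 1.** *In the ensemble tilted by $e^U$, the number $\mathsf n(z)$ of eigenvalues in the unit disc around $z$ satisfies*

$$
\mathbb E\,\mathsf n(z)^q\le C_qe^{-cy^2}\qquad(q\ge1). \tag{6}
$$

*For $|x|\ge C_0N$ there is an additional factor $e^{-cx^2/N}$. The constants depend on $U$ only through $C_1$.*

*Proof.* It suffices to count the $N$ integration variables in (1). Their density is $\omega e^{U-Q}\Theta$. Here $\Theta(z)$ is an integral of $|p(z)|^\beta$, with $p(z)=\prod_{k=2}^N(z^2-z_k^2)$, against a positive measure in the other variables. Put

$$
\Pi=\langle z\rangle^be^U,\qquad r=\Pi e^{-Q}\Theta,\qquad S=L\operatorname{supp}\mu,\qquad r_*=\max_Sr .
$$

Let $H$ be the bounded harmonic function off $S$ with boundary values $\log\Pi$. We have $[-cN,cN]\subset S\subset[-CN,CN]$. A Brownian path started at modulus between $1$ and $cN$ therefore hits $S$, with probability bounded below, before its modulus doubles or halves. Together with (5) this gives $|H-\log\Pi|\le C(\langle y\rangle+\log\langle x/N\rangle)$.

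The function $\Theta\exp(H-2\beta Ng(z/L))$ is subharmonic off $S$ and vanishes at infinity. By the maximum principle,

$$
r(z)\le r_*\exp\big[C\langle y\rangle+C\log\langle x/N\rangle-\lambda_Ny^2-\beta N(V-2g-c_V)(x/L)\big]. \tag{7}
$$

The integrals of $\omega/\langle z\rangle^b$ over unit discs are bounded, and $\mathsf n\le N$. So (7) proves the claim for $|x|\ge C_0N$, up to the factor $r_*$.

For $|x|\le C_0N+1$, choose an annulus $\mathcal A_z$ around $z$ that avoids the disc of radius $R_0$ at the origin. Take its radii to be $R$ and $2R$, with $4\le R\le C$. The Laplacian of $Q$ is bounded in this region. Apply Jensen's formula to $p$ and then Jensen's inequality to the exponential. If $p$ has $\mathsf k$ zeros within distance $2$ of $z$, this gives

$$
2^{\beta\mathsf k}\,\Pi(z)e^{-Q(z)}|p(z)|^\beta\le Ce^{C|y|}\int_{\mathcal A_z}\omega e^{U-Q}|p|^\beta . \tag{8}
$$

Let $n_*=\sup_{|x|\le C_0N}\mathbb E\,\mathsf n(z)$. Integrating (8) over the other variables gives $r_*\le Cn_*$. If we also integrate it over a unit disc against $\omega/\langle z\rangle^b$ and use (7), we get

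$$
\mathbb E\big[\mathsf n(z)2^{\beta(\mathsf n(z)-1)}\big]\le Cr_*e^{-cy^2}.
$$

By convexity $n_*2^{\beta n_*}\le Cn_*$. Hence $n_*$ and $r_*$ are bounded, and (6) follows. ∎

The next estimate controls the real parts on many scales at once. For $\eta=\operatorname{Im}\zeta>0$ put

$$
s(\zeta)=\sum_j\frac1{x_j-\zeta},\qquad \mathcal X(\zeta)=\eta\,|s(\zeta)-i\pi|+\sum_j\langle y_j\rangle\,(3-|x_j-\zeta|)_+ . \tag{9}
$$

For integers $l\ge0$ with $2^{l+1}\le N^{1/3}$, let $\mathcal H_l=\{\zeta:\eta\ge1,\ 2^l\le|\zeta|<2^{l+1}\}$.

**Lemma 2.** *For any set $\mathcal L$ of such integers and any points $\zeta_l\in\mathcal H_l$,*

$$
\mathbb E\exp\sum_{l\in\mathcal L}\mathcal X(\zeta_l)\le e^{C|\mathcal L|}. \tag{10}
$$

*Proof.* By the Cauchy–Schwarz inequality we may treat the two terms of $\mathcal X$ separately, each doubled. We use $\log\mathbb Ee^{\mathcal S}=\int_0^1\mathbb E_t\mathcal S\,dt$, where $\mathbb E_t$ is tilted by $e^{t\mathcal S}$. For the second term the tilt satisfies (5), and Lemma 1 gives $\mathbb E_t\mathcal S\le C|\mathcal L|$.

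For the first term use $e^{2|w|}\le\sum_{c\in\{\pm3,\pm3i\}}e^{\operatorname{Re}(cw)}$. We may then take $\mathcal S=\sum_l\eta_l\operatorname{Re}[c_l(s(\zeta_l)-i\pi)]$, which corresponds to

$$
U(x)=t\sum_l\operatorname{Re}\frac{2c_l\eta_l\zeta_l}{x^2-\zeta_l^2}.
$$

The $l$-th term is bounded. It equals a constant plus $O(x^24^{-l})$ for $|x|\le2^{l-1}$, and it is $O(4^lx^{-2})$ for $|x|\ge2^{l+2}$. Thus (5) holds and $|U|\le C\log N$. Differentiating, we also see that $\sum_m\max_{[m,m+1]}|U'|\le C$ when $m$ runs over any dyadic block. It remains to show, in this tilted ensemble, that

$$
\|s(\zeta)-i\pi\|_{L^2}\le C/\eta\qquad(\eta\ge1,\ |\zeta|\le N^{1/3}). \tag{11}
$$

We need one macroscopic estimate. Let $\tilde\nu$ be the empirical measure of the $2N$ points $z_j/L$, each smeared over a circle of radius $N^{-2}$. Let $\mathcal I$ denote logarithmic energy. Smearing does not increase the pair energies, and the terms $k=\pm j$, absent from (1), add at most $CN\log N$. Bound the partition function below by Jensen's inequality, using independent $x_j/L$ of law $\mu$ and $y_j$ uniform in $[R_0,R_0+1]$. Expanding $\mathcal I$ around $\mu$, we find that the probability density is at most

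$$
e^{CN\log N-\beta N^2\mathcal I(\tilde\nu-\mu)}\prod_{j>0}\omega(z_j)\,e^{-\lambda_Ny_j^2-\beta N[V(x_j/L)-2g(z_j/L)-c_V]} .
$$

Each factor of the product has integral at most $N^C$. Hence $\mathcal I(\tilde\nu-\mu)\le C(\log N)/N$ outside an event of probability $e^{-N}$. Apply the inequality $|\int\varphi\,d(\tilde\nu-\mu)|\le C\|\nabla\varphi\|_2\,\mathcal I(\tilde\nu-\mu)^{1/2}$ to a smooth cutoff of $V'(x)/x$, and use Lemma 1 for the tails. With (4) this gives

$$
\Big\|\frac1N\sum_{j>0}\frac{V'(x_j/L)}{x_j/L}-\frac{\pi^2}4\Big\|_{L^2}\le CN^{-1/3}. \tag{12}
$$

Now let $f_\zeta(x)=2x/(x^2-\zeta^2)$ and $\mathsf D=\sum_{j>0}f_\zeta(x_j)\partial_{x_j}$. Integration by parts reads $\mathbb E[\mathcal AF]=-\mathbb E[\mathsf DF]$, where $\mathcal A=\sum_{j>0}f_\zeta'(x_j)+\mathsf D\log(\text{density})$. There is no contribution from $x=0$, because of (2) and $f_\zeta(0)=0$. Symmetrizing the pair sum, we obtain

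$$
\mathcal A=-\frac\beta2s^2-\frac{\beta N}L\sum_{j>0}V'(x_j/L)f_\zeta(x_j)+O(\mathcal T), \tag{13}
$$

$$
\mathcal T=\sum_j\frac1{|x_j-\zeta|^2}\Big(1+\sum_{k\ne j}\frac{(y_j-y_k)^2}{|z_j-z_k|^2}\Big)+\sum_j|f_\zeta U'|(x_j).
$$

The inner fraction is at most $C\langle y_j\rangle^2\langle y_k\rangle^2\langle x_j-x_k\rangle^{-2}$. The maxima of $|f_\zeta|$ over dyadic blocks sum to $O(1/\eta)$. Lemma 1 therefore gives $\|\mathcal T\|_{L^2}\le C/\eta$.

Put $\Xi=s^2+\pi^2$. Since $xf_\zeta(x)=2+2\zeta^2/(x^2-\zeta^2)$ and $|\zeta|^2\le N$, (12) and (13) give $\|\mathcal A+\beta\Xi/2\|_{L^2}\le C/\eta$. Take $F=\bar\Xi$, for which $|\mathsf DF|\le C(1+|\Xi|)\mathcal T/\eta$. Then

$$
\|\Xi\|_{L^2}^2\le C\|\Xi\|_{L^2}/\eta+C(1+\|\Xi\|_{L^2})/\eta^2,
$$

so $\|\Xi\|_{L^2}\le C/\eta$. Finally $|s+i\pi|\ge\pi$, because $\operatorname{Im}s>0$. This proves (11). ∎

We now express this information in terms of the labels. Set

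$$
\epsilon=\tfrac1{20},\qquad n_1=\lfloor N^{1/4}\rfloor,\qquad u_j=x_j-j,\qquad \Sigma_m=\sum_{0<j<m}u_j .
$$

Let $K_j$ be the least $K\ge1$ such that $|u_k-u_j|+|y_k|\le K\langle k-j\rangle^\epsilon$ for all $|k|<n_1$. Given $q$ and $A$, call a power of two $M\le N^{1/20}$ *regular* for a configuration if

$$
|u_j|+|y_j|\le A(M+j)^\epsilon\qquad(0<j<n_1), \tag{14a}
$$

$$
|\Sigma_m-\Sigma_{m'}|\le AM^{1/4}|m-m'|^{3/4}\qquad(0\le m,m'\le8M), \tag{14b}
$$

$$
|\Sigma_m|+\sum_{0<j<m}K_j^q\le Am^{5/4}M^{-1/4}\qquad(M\le m\le n_1). \tag{14c}
$$

Here $m$ and $m'$ are integers.

**Lemma 3.** *For every $q$ there are $A$, $M_0$ and $c>0$ with the following property. Among any $T$ consecutive powers of two in $[M_0,N^{1/20}]$, the probability that more than $T/20$ are irregular is at most $e^{-cT}$.*

*Proof.* Put $\mathcal Y_l=\int_{\mathcal H_l}e^{\mathcal X}(4^{-l}+2^{-l}\eta^{-2})\,d^2\zeta$. The weights have bounded mass, so (10) gives $\mathbb E\prod_{l\in\mathcal L}\mathcal Y_l\le C^{|\mathcal L|}$. We show below that $M=2^k$ is regular, with $A$ and $M_0$ depending on $A'$, whenever

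$$
\mathcal Y_l\le A'2^{|l-k|/4}\quad\text{for all }l. \tag{15}
$$

Let $b_l$ be the number of $k$ in the given range for which (15) fails at $l$. Let $d_l$ be the distance from $l$ to that range. If $b_l\ge1$, then $\mathcal Y_l>A'2^{d_l/8+(b_l-1)/16}$. So in all cases $2^{b_l/16}\le1+2^{1-d_l/8}\mathcal Y_l/A'$. Expanding the product over $l$ gives $\mathbb E\,2^{\sum b_l/16}\le e^{CT/A'}$. For large $A'$, Markov's inequality gives the stated probability.

Assume now (15). For $\eta\ge2$, subharmonicity and Jensen's inequality bound $\eta|s(\zeta)-i\pi|$ by twice the logarithm of the mean of $e^{\mathcal X}$ over the disc of radius $\eta/2$ around $\zeta$. For $\eta<2$ we use $\eta|s(x+i\eta)-s(x+2i)|\le2\operatorname{Im}s(x+2i)$. Thus, for $M\le m\le n_1$ and $|\zeta|\le20m$,

$$
\eta|s(\zeta)-i\pi|\le C\log(2+m/\eta+m/M). \tag{16}
$$

In the same way, the second term of $\mathcal X$ gives $|y_j|\le C\log m$ when $|x_j|\le8m$.

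The function $\Phi(\zeta)=\pi^{-1}\int_0^\zeta(s-i\pi)$ is real on the imaginary axis. Its boundary value $\phi(x)=\operatorname{Im}\Phi(x+i0)$ is the counting function of the $x_j$ minus $x$, with $\phi(x_j)=-u_j$. Since $\arctan(2/t)=2t/(t^2+4)+O(\langle t\rangle^{-2})$, we have $|\phi(x)-\operatorname{Im}\Phi(x+2i)|\le C|s(x+2i)|$.

Integrating (16) gives $|\Phi(\zeta)-\Phi(im)|\le C\log^2(2+m/\eta+m/M)$ for $|\operatorname{Re}\zeta|,\eta\le8m$. It follows that $|\phi|\le C\log^2m$ on $[-8m,8m]$, and this proves (14a). For an interval $I\subset[0,8m]$, deform $I$ into the other three sides of the square above it. This gives

$$
\Big|\int_I\phi\Big|\le C|I|\log^2(2+m/|I|+m/M). \tag{17}
$$

For any integer $0\le m\le n_1$, the quantity $\Sigma_m+\int_0^m\phi$ is the sum of $|m-x_j|$ over those $j$ for which $m$ separates $j$ from $x_j$. It is therefore $O(\log^4(M+m))$. So (17) gives (14b) and the bound on $\Sigma_m$ in (14c).

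Finally let $Y_m=2+\int e^{\mathcal X}\langle\zeta-m\rangle^{-4}d^2\zeta$, integrated over the union of the $\mathcal H_l$. The same arguments give

$$
|\phi(x)-\phi(m)|\le C\log^2(Y_m\langle x-m\rangle),\qquad |y_k|\le C\log(Y_m\langle x_k-m\rangle).
$$

Hence at most $C\log^2Y_m$ of the $x_j$ lie in $[m,m+1)$, and each of them has $K_j\le C\log^3Y_m$. Consequently

$$
\sum_{0<j<m}K_j^q\le C\sum_{m'=0}^{2m}Y_{m'}\le Cm+C\sum_l2^l\mathcal Y_l\min(1,m^24^{-l})\le Cm^{5/4}M^{-1/4}.\qquad∎
$$

With these estimates in hand we turn to the exchange of eigenvalues. Let $X$ be drawn from (1). Let $X'$ be drawn independently from a second ensemble with $N'\ge N$ eigenvalues and the same $\beta,\lambda,\omega,\rho$. Its potential may be different, and we write $Q_1,Q_2$ for the two exponents. Lemma 3 applies to $X'$ as well, with $n_1$ still defined by $N$. Put $d=u-u'$ and $p=y-y'$.

Exchanging the lowest $n$ eigenvalues of $X$ and $X'$ leaves a mismatch at the cut. We repair it by deforming one side harmonically. The cost that remains can be of order $\log n$ or more for a single cut. Its average over the position of the cut, and over the side that is deformed, will turn out to be bounded.

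The harmonic deformation refers to the operator

$$
(\Lambda h)_j=\sum_{k\ne j}J_{|j-k|}(h_j-h_k),\qquad J_r=\frac1{r^2-1/4}.
$$

Its Poisson kernel for a half-line is

$$
P(i,l)=\frac{(i+\frac12)c_ic_l}{i+l+1},\qquad c_i=4^{-i}\binom{2i}i\qquad(i,l\ge0). \tag{18}
$$

Precisely, take finitely supported data on one side of an integer $n$, and let $h$ equal the data there. At distance $i+\frac12$ from $n$ on the other side, let $h$ be the sum over $l$ of $P(i,l)$ times the datum at distance $l+\frac12$. Then $\Lambda h=0$ on that other side.

To see this, suppose that the data lie on the right. Let $\mathsf B=(1-\mathsf T)^{1/2}$, where $(\mathsf Th)_j=h_{j+1}$. The symbol of $\Lambda$ is $2\pi|\sin(\theta/2)|$, so $\Lambda=\pi\mathsf B^*\mathsf B$. By applying $1+v\partial_v+w\partial_w$ one checks that

$$
\sum_{i,l}P(i,l)v^iw^l=\frac{\sqrt{(1-w)/(1-v)}-1}{v-w}.
$$

This says that $h$ is $\mathsf B^{-1}1_{\{j>n\}}\mathsf B$ applied to the data. Hence $\mathsf Bh$ and $\mathsf B^*\mathsf Bh$ vanish for $j<n$.

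If $\vartheta$ has the Beta$(\frac32,\frac12)$ distribution, then

$$
2P(i,l)=\binom{i+l}i\,\mathbb E\big[\vartheta^i(1-\vartheta)^l\big], \tag{19}
$$

which gives $\sum_lP(i,l)=1$. From (18), $P\asymp\langle i\rangle^{1/2}\langle l\rangle^{-1/2}\langle i+l\rangle^{-1}$. Each difference in $i$ or $l$ gains a factor $C/\langle i\rangle$ or $C/\langle l\rangle$ respectively. Also $\sum_lP(i,l)\langle l\rangle^t\le C_t\langle i\rangle^t$ for $|t|<\frac12$.

Fix $M$. Let $\chi$ be a fixed smooth function of $j/M$ that equals $1$ for $2M\le j\le5M$ and is supported in $M<j<6M$. A *move* is a triple $\gamma=(n,\Omega,\kappa)$. It consists of an integer $n\in[3M,4M]$, a side $\Omega=\{0<j<n\}$ or $\Omega=\{j>n\}$, and an integer $\kappa\ge1$. Let $h$ be the harmonic extension of $\chi d$ from the half-line opposite to $\Omega$, and put $f=\chi h$ on $\Omega$. Write

$$
\nabla f_j=f_{j+1}-f_j,\qquad \ell_j=\langle|j|-n\rangle,\qquad \ell_0=C_2\kappa^4,
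$$

where $C_2$ is a large absolute constant.

The map $\mathsf S_\gamma$ first exchanges $z_j$ and $z_j'$ for $0<j<n$. It then multiplies the horizontal gap between $j$ and $j+1$, for $j,j+1\in\Omega$, by $1+\theta_j$, where

$$
\theta_j=\pm\nabla f_j\quad(\ell_j>\ell_0),\qquad \theta_j=-\tfrac12\quad(\ell_j\le\ell_0). \tag{20}
$$

The sign is $+$ for points that came from $X'$ and $-$ for points that came from $X$. In this second step the imaginary parts are held fixed, as are all labels outside $\Omega\cap[M,6M]$. Mirror points follow by symmetry. The new configurations carry tildes.

We say that the move is *defined* if all $|\theta_j|\le\frac12$ and both new configurations are ordered. Since $f$ depends only on the undeformed side, $\mathsf S_\gamma$ is then injective. Its Jacobian is the product of the $1+\theta_j$ over both configurations. Let $e^{D_\gamma}$ be this Jacobian times the ratio of the new to the old joint density. For any set $\mathcal D$ on which the move is defined,

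$$
\mathbb E[F\,1_{\mathsf S_\gamma\mathcal D}]=\mathbb E[(F\circ\mathsf S_\gamma)\,e^{D_\gamma}1_{\mathcal D}]. \tag{21}
$$

To iterate over scales we must know how a move interacts with much lower eigenvalues. Call the points with $0<j<M/4$ the *core* of a configuration. The quantity $D_\gamma$ depends on the two cores only through $\sum_{\rm core}[\varphi_1(z_j)+\varphi_2(z'_j)]$. Here

$$
\varphi_1(z)=\beta\sum_{k>M}\log|z^2-\tilde z_k'^2|-\beta\sum_{k>M}\log|z^2-z_k^2|+Q_1(z)-Q_2(z), \tag{22}
$$

and $\varphi_2$ is obtained by interchanging the two ensembles.

For point sets of equal size, let $\|Y-Y'\|$ be the supremum of $|\sum_Y\varphi-\sum_{Y'}\varphi|$ over even $\varphi$ with $1$-Lipschitz gradient. The distance between two pairs $(X,X')$ is the sum of the two such norms, and we denote it by $\operatorname{dist}$. Given $B$, let $\mathcal D_\gamma$ be the set of pairs for which:

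- the move is defined;
- the Hessians of $\varphi_1,\varphi_2$ are bounded by $B/M^2$ on the vertical strips available to the respective cores;
- the move changes the part outside the cores by a distance at most $BM^2$.

These conditions do not involve the cores. By Whitney's extension theorem, on $\mathcal D_\gamma$ the function $D_\gamma$ is Lipschitz in the cores with constant $CB/M^2$.

Fix a nonzero smooth real function $\varpi$ supported in $(3,4)$. Let $w_n$ be proportional to $\varpi(n/M)^2$, with $\sum w_n=1$. Put $w_\gamma=w_n/(4\kappa^2)$, so that $\sum w_\gamma<1$. We also need the bound

$$
\sum_{x_k>n_1/2}x_k^{-2}\le N^{-1/5}. \tag{23}
$$

By Lemma 1 it fails with probability $O(N^{-1/20})$.

**Lemma 4.** *There is an absolute constant $q$ such that, for every $A$, there are $B$, $M_0$ and $c>0$ with the following property. Suppose that $M\in[M_0,N^{1/20}]$ is regular for $X$ and $X'$, and that both satisfy (23). Then*

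$$
\|X_{\rm core}-X'_{\rm core}\|\le BM^2,\qquad \mathcal J:=\sum_\gamma w_\gamma e^{D_\gamma}1_{\mathcal D_\gamma}\ge c . \tag{24}
$$

*Proof.* Let $K_j$ now be the larger of its values for $X$ and $X'$. For given $n$ and $\Omega$, put $K=K_{n+1/2}$ and choose $\kappa=\lceil K\rceil$. By (14a), $K\le CM^\epsilon$, so $\ell_0\le CM^{1/5}$. We write $O^*(t)$ for a quantity bounded by $CK^{q_0}t$, where $q_0$ is absolute.

*The move is available.* Let $d_*=d_{n+1/2}$. Oddness of $d$ gives $|d_*|\le CKM^\epsilon$, so $|\chi_jd_j-d_*|\le CK\langle j-n\rangle^\epsilon$. The bounds on $P$ then give, on $\Omega$ and with absolute constants,

$$
|f_j-d_*|\le CK\ell_j^\epsilon,\qquad|\nabla^if_j|\le CK\ell_j^{\epsilon-i}\quad(i=1,2). \tag{25}
$$

Summation by parts in $l$, using (14b), gives on the whole harmonic half-line

$$
|\nabla^ih_j|\le CM^{1/4}\langle j-n\rangle^{-1/4-i}\qquad(0\le i\le3). \tag{26}
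$$

In particular $\sum|f_j|\le CM$.

Write the displacement of a point of $\Omega$ in the second step as $\pm f_j+e_j$. If $\ell_j>\ell_0$, then $e_j$ is, up to sign, the sum of $\nabla f_i\nabla u_i$ from the fixed end to $j$, with $u'$ in place of $u$ for points from $X'$. Summing by parts against $u-u_{n+1/2}$ gives the first bound in

$$
|e_j|\le CK^2\ell_j^{2\epsilon-1}\quad(\ell_j>\ell_0),\qquad |e_j|\le C\ell_0\quad(\ell_j\le\ell_0). \tag{27}
$$

The second bound holds because only the last $\ell_0$ or so gaps are halved. This halving makes each new gap at the cut equal to $\ell_0/2+O(K^2\ell_0^\epsilon)$. For large $C_2$ these gaps are at least $1$, and all $|\theta_j|\le\frac12$. So the move is defined.

In both the old and the new configurations we now have, for labels below $n_1$,

$$
|z_j-j|\le C(M+j)^{1/5},\qquad\Big|\sum_{0<j<m}(z_j-j)\Big|\le C(M+m)^{5/4}M^{-1/4}.
$$

Expand a test function to first order around the points $j$ and sum by parts. This bounds by $CM^2$ both the distance between the cores and the distance moved outside them. Apply the same computation to $(z\mp z_k)^{-2}$ for $M<k<n_1$ and $|x|\le M/2$, and use (23) for $k>n_1$. This bounds the Hessians of $\varphi_1,\varphi_2$ by $C/M^2$. Hence the pair lies in $\mathcal D_\gamma$ if $B$ is large.

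*Expansion of the cost.* The following contributions to $D_\gamma$ are $O^*(1)$.

- The logarithm of the Jacobian is $\sum_{\ell_j>\ell_0}\log(1-(\nabla f_j)^2)+O(\ell_0)$.
- The terms $Q_1,Q_2$ change by $O(M^3/N)$, since the sum of all $\lambda y_j^2$ is preserved.
- The sums of $\log\omega(z_j)$ and of $\log|z_j|$ change by at most $CM^{-1}\sum(|f_j|+|e_j|)$, by (2).
- The interaction with the labels $|k|>n_1$ changes by $O(M^3N^{-1/5})$, by (23).

The last bound also holds if these far points are replaced by the infinite lattice $z_k=k$. We make this replacement, so that $u_k=y_k=0$ for $|k|>n_1$. What remains is the change of $\frac\beta2\sum_{j<k}\log|z_j-z_k|$, summed over both configurations. This sum runs over all signed labels and is truncated symmetrically.

For a pair $j<k$ put $r=k-j$, $\Delta u=u_k-u_j$, $\Delta y=y_k-y_j$ and $\Delta x=r+\Delta u$. Define $\Psi_r$ by

$$
\log|\Delta x+i\Delta y|=\log r+\frac{\Delta u}r-\frac{J_r}2(\Delta u)^2+\frac{J_r}2(\Delta y)^2+\Psi_r . \tag{28}
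$$

Let $\mathfrak m=1+|\Delta u|+|\Delta y|$, and let $\partial$ be the derivative in $\Delta x$. Taylor expansion for $\mathfrak m\le r/2$, and direct bounds otherwise, give

$$
|\Delta x\,\partial\Psi_r|\le\frac{C\mathfrak m^2}{r^2},\qquad|(\Delta x)^2\partial^2\Psi_r|\le\frac{C\mathfrak m^2}r,\qquad|\Psi_r|\le\frac{C\mathfrak m^3}{r^3}. \tag{29}
$$

The last bound is asserted only for $\mathfrak m\le r/2$.

The term linear in $\Delta u$ contributes nothing. Indeed, only finitely many $u_j$ change, and the symmetric sum $\sum_{k\neq j}(j-k)^{-1}$ vanishes. For the term in $(\Delta y)^2$, note that $y+y'$ is preserved and that $p$ changes sign on $|j|<n$. Its contribution is exactly $\beta E_n$, where

$$
E_n=\sum_{0<j<n<k}(J_{k-j}-J_{k+j})\,p_jp_k . \tag{30}
$$

*The term in $(\Delta u)^2$.* We first leave out the errors $e_j$. Let $v$ be the odd sequence that equals $d-f$ on $\Omega$ and vanishes on the other positive labels. Then $u+u'$ is preserved and $d$ becomes $\pm(d-2v)$. The contribution to $D_\gamma$ is therefore $\beta\sum_{j\in\Omega}v_j\Lambda(d-v)_j$.

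On $\Omega$ we may replace $d-v$ by $d-v-h$ under $\Lambda$. Within distance $M$ of $\Omega$ this sequence equals $(\chi-1)h$. By (26), its $i$-th differences there are $O(M^{-i})$ for $0\le i\le3$. Its sums over subintervals of $[-m,m]$ are $O(m^{5/4}M^{-1/4})$ for $m\ge M$. In $\Lambda$ we use the first fact at distances up to $M/2$, pairing opposite terms. At larger distances we sum by parts and use the second. This gives

$$
|\nabla^i\Lambda(d-v)_j|\le CM(M+j)^{-2-i}\qquad(i=0,1)
$$

for $j\in\Omega$ with $j\le8M$. Larger $j$ occur only for $\Omega=\{j>n\}$. In that case $d-v$ is supported in $[-6M,6M]$ and has partial sums $O(M)$, so the same bound follows directly. One more summation by parts, using (14b) and (14c), shows that the contribution is $O(1)$.

*The remainder.* Let $\mathcal R_{jk}$ be the change of $\Psi_r$ plus the effect of the $e_j$ on $-\frac12J_r(\Delta u)^2$, summed over both configurations. Call a pair *long* if $r>\max(\ell_j,\ell_k)/8$, and *short* otherwise.

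For each $r$ there are $O(r)$ long pairs. Those that straddle the origin have $r\ge cM$. So all long pairs have $\mathfrak m=O^*(r^\epsilon)$ before and after the move. By (27), the terms containing $e$ sum to $O^*(\sum_rr^{3\epsilon-2})=O^*(1)$. By (29) the same holds for the terms $\Psi_r$ with $\mathfrak m\le r/2$.

This leaves $O^*(1)$ long pairs, all with $r=O^*(1)$, for which we need only a lower bound. If such a pair is separated by $n$ or $-n$, its new distance is at least $1$ and its old distance is $O^*(1)$. Otherwise its horizontal distance has been multiplied by at least $\frac12$. Thus the long pairs contribute at least $-O^*(1)$.

A short pair is never separated by a cut, and it can straddle the origin only inside $(-M,M)$. It therefore contributes only if it lies in $\Omega$ or in the mirror image of $\Omega$. Take such a pair in $\Omega$, and put $\ell=\ell_j$. Its distance $\Delta x$ is multiplied by $1+\bar\theta$, where $\bar\theta$ is a weighted mean of the intermediate $\theta_i$. By (25) and summation by parts,

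$$
\bar\theta=\pm\nabla f_j+O^*(r\ell^{\epsilon-2}),\qquad e_k-e_j=\pm\nabla f_j\,\Delta u+O^*(r\ell^{2\epsilon-2}).
$$

If the pair meets the halved gaps, these bounds are trivial, because then $\ell=O^*(1)$. Throughout the dilation $\mathfrak m=O^*(\ell^\epsilon)$, so (29) yields

$$
\mathcal R_{jk}=\nabla f_j(\varsigma'_{jk}-\varsigma_{jk})+O^*(\ell^{4\epsilon-2}/r),\qquad \varsigma_{jk}=\Delta x\,\partial\Psi_r-J_r(\Delta u)^2 .
$$

Here $\varsigma$ and $\varsigma'$ are evaluated on $X$ and $X'$, and $|\varsigma_{jk}|\le C\mathfrak m^2/r^2$. The errors are summable over short pairs.

Put $\sigma_j=\sum_{k>j}(\varsigma'_{jk}-\varsigma_{jk})$. This does not depend on the move, and $|\sigma_j|\le CK_j^2$. The long pairs in this sum give $O^*(\ell_j^{2\epsilon-1})$, which is summable against $|\nabla f_j|$. Altogether,

$$
D_\gamma\ge\beta\sum_{j,\,j+1\in\Omega}\sigma_j\nabla f_j+\beta E_n-O^*(1). \tag{31}
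$$

*Averaging.* Choose $q\ge\max(q_0,3)$. By (14c), the error in (31) has a bounded average with respect to $w_n$.

Let $F^{(n)}$ be the sequence that equals, on each side of $n$, the function $f$ belonging to that side. Adding the first sum in (31) over the two sides gives $\sum_j\sigma_j\nabla F_j^{(n)}+O(K^3)$. Now

$$
\sum_nw_nF^{(n)}=\chi\bar h,\qquad \bar h_j=\sum_{k\ne j}\mathcal K(j,k)\chi_kd_k,
$$

and $\bar h=O(1)$ by (26). For $k>j$, (19) shows that $2\mathcal K(j,k)$ is the expectation of $w_n$ at the random point

$$
n=j+\tfrac12+\operatorname{Bin}(k-j-1,\vartheta).
$$

The case $k<j$ is the mirror image. Lengthening the interval at either end adds one Bernoulli trial. Hence, off the diagonal, the first differences of $\mathcal K$ are $O(M^{-2})$ and its mixed second differences are $O(M^{-3})$.

The terms $k=j,j+1$ contribute exactly $-\frac12w_{j+1/2}\nabla d_j$ to $\nabla\bar h_j$. The other terms give $O(1/M)$, by summation by parts and (14b). So $|\nabla(\chi\bar h)_j|\le CK_j/M$. The averaged sum is then bounded in modulus by $CM^{-1}\sum_{0<j<6M}K_j^3\le C$.

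In $E_n$, the terms with $J_{k+j}$ and the terms with $k>8M$ are $O(1)$ by (14c). For the others, put $\hat p_j=\varpi(j/M)p_j$ and $M'=\sum_n\varpi(n/M)^2\asymp M$. We have

$$
J_r\sum_{j<n<k}w_n=\frac{\varpi(j/M)\varpi(k/M)}{M'r}+O\Big(\frac1{Mr^3}+\frac1{M^2}\Big).
$$

The kernel $1/|j-k|$ has symbol $-2\log|2\sin(\theta/2)|\ge-2\log2$. Therefore

$$
\sum_nw_nE_n=\frac1{2M'}\sum_{j\ne k}\frac{\hat p_j\hat p_k}{|j-k|}+O(1)\ge-\frac{\log2}{M'}\sum_j\hat p_j^2-C\ge-C .
$$

So the average of $D_\gamma-2\log\kappa$ over $n$ and the two sides is bounded below. Jensen's inequality gives (24). ∎

We can now take the large-$N$ limit. Fix $q$ from Lemma 4, then $A$ from Lemma 3, and then $B$ and a common $M_0$. Let $1\le m\le n\le N^{1/20}$. Choose powers of two $M_1>\dots>M_T$ such that

$$
M_{t+1}=M_t/32,\qquad 6M_1\le n,\qquad M_T\ge\max(m,M_0),\qquad T\ge c\log(n/m)-C .
$$

For $|F|\le1$ put

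$$
G=F(X_{<m},X_{>n})-F(X'_{<m},X_{>n}),
$$

where the subscripts indicate ranges of positive labels. Every move at each of these scales reverses the sign of $G$.

We construct weights $W_t$ that leave $\mathbb E[GW_t]$ unchanged but become small. Put $W_0=1$. At the scale $M=M_t$ let

$$
\Gamma=\min\big\{1,\ (B+1-\|X_{\rm core}-X'_{\rm core}\|/M^2)_+\big\},
$$

and, with a small constant $\varepsilon_0>0$, define

$$
W_t=W_{t-1}-\varepsilon_0\frac{W_{t-1}\Gamma\mathcal J}{1+\mathcal J}-\varepsilon_0\sum_\gamma w_\gamma\,1_{\mathsf S_\gamma\mathcal D_\gamma}\Big(\frac{W_{t-1}\Gamma}{1+\mathcal J}\Big)\circ\mathsf S_\gamma^{-1}. \tag{32}
$$

By (21), the two subtracted terms cancel when integrated against $G$. Hence $\mathbb E[GW_t]=\mathbb EG$.

We claim that $W_t>0$, and that for two pairs $\mathbf X,\hat{\mathbf X}$ that differ only in their cores at scale $M_t$,

$$
|\log W_t(\mathbf X)-\log W_t(\hat{\mathbf X})|\le\operatorname{dist}(\mathbf X,\hat{\mathbf X})/M_t^2 . \tag{33}
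$$

Assume this for $t-1$. A move at scale $M_t$ affects only the cores at scale $M_{t-1}$. Where $\Gamma>0$, it covers a distance of at most $(3B+2)M_t^2$. So the ratio $W_{t-1}\circ\mathsf S_\gamma^{-1}/W_{t-1}$ is at most $e^{3B+2}$ wherever it enters (32), and we may truncate it at this value.

The map $\mathsf S_\gamma^{-1}$ simply exchanges the cores, so it preserves $\operatorname{dist}(\mathbf X,\hat{\mathbf X})$. The indicator functions in (32) do not depend on the cores. The functions $\Gamma$, $1/(1+\mathcal J)$ and the truncated ratio are bounded, and they are Lipschitz in the cores with constant $C(B)/M_t^2$. For small $\varepsilon_0$ it follows that $W_t/W_{t-1}\ge\frac12$, and that $\log W_t$ has Lipschitz constant at most

$$
\big(32^{-2}+C(B)\varepsilon_0\big)/M_t^2\le1/M_t^2 .
$$

This proves the claim.

By (32), $W_t\le W_{t-1}$. By Lemma 4, $W_t\le(1-c)W_{t-1}$ whenever $M_t$ is regular for both configurations and (23) holds. Apply Lemma 3 to the powers of two from $M_T$ to $M_1$, of which there are fewer than $5T$. Outside an event of probability $Ce^{-cT}$, at least $T/2$ of the $M_t$ are regular for both configurations. Since $N^{-1/20}\le m/n$, we conclude that for some $\delta>0$

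$$
\big|\mathbb EF(X_{<m},X_{>n})-\mathbb EF(X'_{<m},X_{>n})\big|\le2\,\mathbb EW_T\le C(m/n)^\delta . \tag{34}
$$

The theorem follows from (34). First let $F$ depend only on its first argument, and take $n=\lfloor N^{1/20}\rfloor$. For each $m$, the laws of the lowest $m$ eigenvalues form a Cauchy sequence in total variation. Their limits are consistent and define $\mathbb P_\infty$. Since the second ensemble may have another potential, $\mathbb P_\infty$ depends only on $\beta,\lambda,\omega,\rho$. Taking $m=\lfloor N^{1/25}\rfloor$ and $N'\to\infty$ gives (i), with a smaller $\delta$. For (iii), let $F$ depend on finitely many eigenvalues and send $N=N'\to\infty$.

For (ii), fix a compact set. By (i) and Lemma 1, the ensembles of sizes $N$ and $N'\ge N$ can be coupled so that they agree on this set outside an event of probability $O(N^{-\delta})$. By the moment bounds (6), their $k$-point functions differ there by $O(N^{-\delta/2})$ in $L^1$.

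Next, $R_k^{(N)}/\prod_i\omega(z_i)$ equals $\prod_ie^{Q(0)-Q(z_i)}$ times a positive integral of functions $|\mathcal P(z_1,\dots,z_k)|^\beta$, with $\mathcal P$ a polynomial. Plurisubharmonicity bounds $|\mathcal P|^\beta$ near the compact set by its integral over a product of large annuli, on which $\omega\asymp1$. Cauchy's estimates and (6) then show that $R_k^{(N)}/\prod_i\omega(z_i)$ is bounded and Hölder continuous of exponent $\min(1,\beta)$, uniformly in $N$. Finally, (2) gives $\omega\ge c|x|^C$ on compact sets. The power bound in $L^1$ therefore implies a uniform power bound. This completes the proof of the theorem. ∎

The limit can be identified in the solvable case. For $\beta=2$ and Osborn's $\omega$, the Gaussian model has the determinantal Bessel limit of [7,9]. At $\nu=\pm\frac12$ this $\omega$ is proportional to the factor $|z|^{2a+1}$ of [6] with $a=\pm\frac12$. The theorem carries these formulas over to every potential satisfying (4), including potentials whose equilibrium support has several intervals.

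To summarize, the phase-quenched chiral model (1) has a microscopic limit at the origin for every $\beta>0$ and every value of the weak non-Hermiticity parameter, provided that $\psi(0)>0$. The limit depends on the potential only through $\psi(0)$. It is reached at a power-law rate on a growing number of eigenvalues, and it decorrelates as a power of the ratio of scales. We have not found a closed formula for general $\beta$, and the exponents are not optimized. The strong non-Hermiticity limit and the phase of the quark determinant lie outside the present argument. So do the real and quaternion matrix ensembles, whose Jacobians are not of the form (1).
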